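# Coordinated Charging of Electric Vehicles with Individual Costs in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Coordinating $N$ plug-in electric vehicles (PEVs) with individual rate limits is a convex program with up to $\Theta(N^2)$ variables, although its input has only $O(N)$ numbers. We show that it can be solved without writing these variables down. Each PEV may have its own battery-wear cost and its own linear preferences over $d$ public signals, such as time or carbon intensity. We assume that $d$ is fixed, that the costs are convex and piecewise quadratic with a bounded number of pieces, and that the data and the accuracy $\epsilon$ have polylogarithmic bit length. For every fixed $\sigma>0$, a deterministic algorithm then returns a feasible schedule within $\epsilon$ of the optimum, in compact form, in time $O(N^{2-2/(d+2)+\sigma})$. For $d\ge1$, computing the optimal cost with a smaller exponent would improve the best known exponent for Hopcroft's incidence problem. The main tool is an algorithm for convex-cost flows in implicitly given networks. It also computes the exact quadratic optimal transport cost in subquadratic time, in any fixed dimension, for integer data of polylogarithmic bit length.

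## I. INTRODUCTION

### A. Background and Contributions

A station that coordinates PEV charging solves one optimization problem many times. Offline, its solution is the benchmark for charging policies. Online, as in the ORCHARD algorithm of Tang, Bi and Zhang [1], it is solved again whenever the set of PEVs changes. These authors identified this computation as their bottleneck and proposed an $O(N^5)$ routine in place of an $O(N^7)$ interior point method. Fast flow algorithms [2], [3] have since lowered the bound to $N^{2+o(1)}$.

No method that stores the problem explicitly can do much better, because there is one rate for every PEV and every interval of its stay. The difficulty grows when the PEVs have costs of their own. Fast charging wears some batteries more than others, and drivers differ in how much they mind waiting or emissions. The objective then depends on all the individual rates, so it cannot be minimized by balancing the total load.

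In this paper, we remove the quadratic barrier for this general problem. Call a rational number *short* if its bit length is polylogarithmic in the size of the instance. All data and accuracies are assumed to be short. Write
$$\alpha_d=2-\frac{2}{d+2}.$$
The contributions are as follows.

1. We solve the charging problem with a fixed number $d$ of signals to additive accuracy $\epsilon$ in time $O(N^{\alpha_d+\sigma})$, for every fixed $\sigma>0$ (Theorem 3). The generation and wear costs must be convex and piecewise quadratic with a bounded number of pieces. The schedule is exactly feasible and is returned in compact form. We have $\alpha_0=1$, which covers battery wear and the model of [1], and $\alpha_1=4/3$, which adds individual waiting costs.

2. For $d\ge1$, computing the optimal cost is at least as hard as Hopcroft's problem in dimension $d+1$, whose best known exponent is $\alpha_d$ (Theorem 4). The hard instances have flexible energy demands and no interaction between the PEVs.

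3. We prove a general result on flows (Theorem 2). Suppose that, at any node prices, the arc capacities within any range of reduced costs can be decomposed into nonnegative rank-one blocks. Then the convex-cost flow problem can be solved in almost the time needed for one such decomposition.

4. The exact quadratic transport cost between two sets of $n$ points in $\mathbb Z^d$, with arbitrary short integer masses and fixed $d$, can be computed in time $O(n^{\alpha_d+\sigma})$ (Corollary 1).

The results concern asymptotic running time. We make no claim about competitive ratios or practical speed.

### B. Related Work

The flow formulation of preemptive deadline scheduling is due to Horn [4]. It underlies the $O(N^3)$ algorithm for multiprocessor speed scaling in [5] and the charging algorithm in [6]. Chen et al. [2] solve convex-cost flow problems in time almost linear in the number of arcs. This gives $N^{2+o(1)}$, the best published bound that we know for high-accuracy charging, even without individual costs. Iterative protocols [7], [8], including one with battery wear [9], need a number of rounds that depends polynomially on $1/\epsilon$ or on the conditioning.

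A complete bipartite graph of *uncapacitated* arcs can be replaced by a single hub [10], [11]. This fails for rate limits, since a hub lets one PEV put all its energy into one interval. For a related cut problem, Veldt, Benson and Kleinberg [12] give sparse gadgets whose size grows polynomially with the inverse accuracy. Repeatedly approximating a residual problem by a flow problem appears in [13].

We use the minimum-ratio cycle data structure of [14] as a black box. Our interior point method follows the $\ell_1$ framework of [2], [15], with a barrier of the form used by Liu [16]. Lemma 1 adapts the standard cutting recursion [17], [18], and Lemma 6 is a weighted form of the Gale–Ryser construction [19]. The outer loop is related to cost scaling for convex flows [20].

For geometric transport, earlier high-accuracy algorithms take at least quadratic time or depend polynomially on the total mass [21], [22]. The best known bound for Hopcroft's problem is in [23], and lower bounds in a restricted model are in [24].

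Section II gives the model and its network form. Section III treats linear costs, and Section IV extends the method to convex costs. Section V contains the lower bound and the transport result. Section VI concludes.

## II. OPTIMAL PEV CHARGING WITH INDIVIDUAL COSTS

### A. Problem Formulation

As in [1], time is divided into $K\le 2N$ intervals of lengths $\delta_k$. PEV $i$ parks during a set $\mathcal J(i)$ of consecutive intervals, and $\mathcal I(k)$ is the set of PEVs present in interval $k$. The PEV has rate limit $U_i$, needs energy $D_i$, and can accept at most $\zeta_i$. We assume $0\le D_i\le\min\{\zeta_i,U_i\sum_{k\in\mathcal J(i)}\delta_k\}$.

Let $F_k$ be the generation cost in interval $k$ and $W_i$ the wear cost of PEV $i$. Interval $k$ carries a signal vector $\theta_k\in\mathbb Z^d$, and PEV $i$ has a preference vector $\beta_i\in\mathbb Z^d$. With $s_k=\sum_{i\in\mathcal I(k)}x_{ik}$, the problem is

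$$
\begin{aligned}
\min_x\quad&\sum_k\delta_k\Big[F_k(s_k)+\sum_{i\in\mathcal I(k)}\big(W_i(x_{ik})+\langle\beta_i,\theta_k\rangle x_{ik}\big)\Big]\\
\text{s.t.}\quad&D_i\le\sum_{k\in\mathcal J(i)}\delta_kx_{ik}\le\zeta_i,\qquad 0\le x_{ik}\le U_i .
\end{aligned}\tag{1}
$$

Each $F_k$ and $W_i$ is continuous and convex, and consists of $O(1)$ polynomial pieces of degree at most two. All data, including coefficients and breakpoints, are short integers. The problem of [1] has $F_k(s)=as+bs^2$, $W_i=0$ and $d=0$.

### B. Model Transformation

Take a node for each PEV, a node for each interval, and a root $o$. A schedule is a circulation of energy along arcs $o\to i\to k\to o$. The last arc carries at most $\delta_k\sum_iU_i$.

Start from the *eager* schedule, in which each PEV charges at full rate until it has received $D_i$. Replace every arc by a forward arc that increases its eager flow and a backward arc that decreases it. By convexity, using both never helps. Up to the cost of the eager schedule, (1) is thus a minimum-cost circulation problem in which arc $e$ has a capacity $\bar f_e$ and a convex cost $C_e$ with $C_e(0)=0$. We call this the *charging network*.

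For node potentials $\pi$ and an arc $e=(p,q)$, the reduced marginal cost is $r_e(x)=C_e'(x)+\pi_p-\pi_q$. The dual function is
$$G(\pi)=\sum_e\int_0^{\bar f_e}\min\{0,r_e(x)\}\,dx.\tag{2}$$

**Definition 1.** For an interval $B\subset\mathbb R$, the *slice* $(\pi,B)$ is the network in which arc $e$ has capacity equal to the length of $\{x\in[0,\bar f_e]:r_e(x)\in B\}$.

**Definition 2.** A *block* consists of two lists of nodes $P,Q$ with positive weights $u_p,w_q$. It stands for all arcs $p\to q$, with capacities $u_pw_q$, and has *size* $|P|+|Q|$. A *product network* is a union of blocks, and its size is the sum of their sizes. Capacities of parallel arcs add.

We show that slices are small product networks. Write $v^+=\max\{v,0\}$.

**Lemma 1.** *Fix $d$, $h$ and $\sigma>0$. Consider a matrix with at most $n$ rows and $n$ columns, and entries*
$$\prod_{j=1}^h\chi_j\big(a_i^j+b_k^j+\langle\beta_i^j,\theta_k^j\rangle\big),$$
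*where the data are short, the vectors have dimension $d$, and each $\chi_j(v)$ is one of $\mathbf 1[v\ge0]$, $\mathbf 1[v>0]$ and $v^+$. In time $O(n^{\alpha_d+\sigma})$ it can be written as a sum of blocks with short weights and total size $O(n^{\alpha_d+\sigma})$.*

*Proof:* We use induction on $h$. For $h=0$, one block suffices. Otherwise consider the last factor. Regard the columns as points $(\theta_k^h,b_k^h)\in\mathbb R^{d+1}$ and the rows as affine functions on this space.

Fix a large constant $r$. By the cutting theorem [17], a simplex containing the points can be divided deterministically, in $O(n)$ operations, into $O(r^{d+1})$ simplices, on each of which at most $n/r$ functions take both signs. Their vertices are short. Assign each point to a face that contains it in its relative interior.

Fix a face and take the rows that do not take both signs on it. On its relative interior, the last factor of each such row is a nonnegative affine function. Barycentric coordinates express these functions as a sum of at most $d+2$ nonnegative rank-one matrices. Multiply them entrywise by the decomposition of the other $h-1$ factors, and omit zero weights.

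For the remaining pairs, split the points of each face into groups of at most $n/r^{d+1}$. This leaves $O(r^{d+1})$ subproblems with at most $n/r$ rows and $n/r^{d+1}$ columns. Repeat the step on each with rows and columns exchanged. The size and the number of operations then satisfy
$$T_h(n)\le Cr^{2d+2}\,T_h\big(\lceil n/r^{d+2}\rceil\big)+O(T_{h-1}(n)),$$
where $C$ does not depend on $r$. Since $(2d+2)/(d+2)=\alpha_d$, a large enough $r$ gives the claim. ∎

**Lemma 2.** *For short $\pi$ and short endpoints of $B$, the slice $(\pi,B)$ of the charging network can be written as a product network with short weights in time and size $O(N^{\alpha_d+\sigma})$. In the same time, $G(\pi)$ can be evaluated to any short accuracy.*

*Proof:* The $O(N)$ arcs at the root are handled individually. Split each stay into at most three ranges on which the eager rate is constant. Split $[0,U_i]$ at that rate and at the breakpoints of $W_i$. This gives $O(N)$ rows. Each has a range of intervals and a piece of some width $\omega$, on which $W_i'$ rises linearly from $\mu$ to $\mu'$.

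Put $v=\langle\beta_i,\theta_k\rangle+\pi_i-\pi_k$, and let $B$ have endpoints $b\le b'$. For $k$ in its range, a forward piece contributes $\delta_k\omega\,\mathbf 1[\mu+v\in B]$ if $\mu=\mu'$. Otherwise it contributes
$$\frac{\delta_k\omega}{\mu'-\mu}\big(\min\{\mu'+v,b'\}-\max\{\mu+v,b\}\big)^+.$$
Separate the four cases of the minimum and maximum, and express the range of $k$ by two indicators. Up to row and column scalings, each resulting matrix has the form in Lemma 1. For backward pieces, replace $B$ by $-B$ and transpose.

A forward piece contributes $-\delta_k\omega(-\mu-v)^+$ to (2) if $\mu=\mu'$, and otherwise
$$-\frac{\delta_k\omega}{2(\mu'-\mu)}\Big[\big((-\mu-v)^+\big)^2-\big((-\mu'-v)^+\big)^2\Big].$$
Backward pieces are symmetric. Lemma 1 applies to each term, and the entries of a block sum to $(\sum u_p)(\sum w_q)$. ∎

## III. MINIMUM-COST FLOW IN PRODUCT NETWORKS

In this section, all arcs of a block have the same cost per unit of flow. Flow conservation and cost then depend only on the *marginals* of each block, that is, on the row sums $y$ and column sums $z$ of its flow matrix.

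### A. Replacing Blocks by Channels

Consider a block with integer weights. For powers of two $1\le a\le\sum u_p$ and $1\le b\le\sum w_q$, the *channel* $\mathcal C_{ab}$ consists of all $y,z\ge0$ with a common total $T$ such that
$$y_p\le \frac{u_pT}{a},\qquad z_q\le\frac{w_qT}{b},\qquad T\le ab.\tag{3}$$
A channel is a hub that must spread its flow. The matrix $y_pz_q/T$ has marginals $(y,z)$ and respects the capacities. Conversely, the channels together can carry every flow of the block.

**Lemma 3.** *The marginals of every feasible flow in the block lie in the Minkowski sum $\sum_{a,b}\mathcal C_{ab}$.*

*Proof:* Both sets are compact and convex, so it suffices to compare their maxima of $\sum\lambda_py_p-\sum\mu_qz_q$ for arbitrary $\lambda,\mu$. Make $u_p$ copies of each row and $w_q$ copies of each column. Sort the copies so that $\lambda_{(1)}\ge\lambda_{(2)}\ge\cdots$ and $\mu_{(1)}\le\mu_{(2)}\le\cdots$. The maximum over the block is
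$$\sum_{j,l}(\lambda_{(j)}-\mu_{(l)})^+\le\sum_{a,b}ab\,(\lambda_{(a)}-\mu_{(b)})^+,$$
where we grouped $j\in[a,2a)$ and $l\in[b,2b)$.

Send one unit from each of the first $a$ row copies to each of the first $b$ column copies. The marginals lie in $\mathcal C_{ab}$ and have value at least $ab(\lambda_{(a)}-\mu_{(b)})$. Since $0\in\mathcal C_{ab}$ as well, the claim follows. ∎

### B. Circulations with Ratio Constraints

The first two inequalities in (3) bound one flow by a multiple of another, so they are not network constraints. We can afford to violate them by a factor of two, and this makes them tractable.

We use the following two results. In the first, circulations may have entries of either sign, and $\|\Delta\|=\sum_e\ell_e|\Delta_e|$.

**Proposition 1** ([14, Theorem 3.8], as restated in [16, Definition 2.1 and Theorem 4], with equal step size and accuracy). *There are $\kappa=M^{-o(1)}\le1$ and a deterministic data structure with parameters $\rho,\Gamma>0$ that maintains a circulation, initially zero. Its graph has at most $M^2$ arcs, with short lengths $\ell_e>0$ and gradients $g_e$. It supports three operations.*

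- *Insert an arc with zero flow.*
- *Make a step. This either certifies that no circulation $\Delta\neq0$ has $g^\top\Delta\le-(\rho/\kappa)\|\Delta\|$, or adds a circulation with $\|\Delta\|=\Gamma$ and $g^\top\Delta\le-\rho\Gamma$ and reports some arcs with their flows. While $e$ goes unreported, $\ell_ef_e$ changes by at most $\Gamma$. In total, $t$ steps produce at most $t/\rho$ reports.*
- *Change the length and gradient of an arc reported in the last step.*

*Each operation and each report takes amortized time $M^{o(1)}$. The circulation can be read in time $M^{o(1)}$ per arc.*

**Proposition 2** ([3]; for shortest paths see also [25]). *In an explicit graph with $M$ arcs and short integer data, one can find deterministically in time $M^{1+o(1)}$ an integral circulation within given bounds, if one exists, and shortest-path distances from a source, if there is no negative cycle.*

**Lemma 4.** *Let a digraph have arc costs $c$ and at most $M$ constraints of the form $f_e\le\gamma f_{e'}$ with $\gamma>0$, with every arc occurring in some constraint. Let $Z\ge M$ bound all $|c_e|$, $\gamma$ and $1/\gamma$. Let $0<\nu<1$, and let all these numbers be short. In time $M^{1+o(1)}$ one can do one of the following.*

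*(a) Certify that no nonzero circulation $f\ge0$ satisfies the constraints and $c^\top f\le0$.*

*(b) Find a circulation $h\ge0$ with $1\le\|h\|_\infty<2$, with $c^\top h\le\nu$, and with $h_e\le2\gamma h_{e'}+\nu$ for every constraint. Its entries are multiples of $2^{-O(\log(Z/\nu))}$.*

*Proof:* Replace each arc by a path with one arc for each of its occurrences in a constraint, and put its cost on one of them. The arcs now form at most $M$ disjoint pairs $(e,e')$. Give each pair the three linear forms
$$f_e,\qquad f_{e'},\qquad 2\gamma f_{e'}-f_e .$$
Denote the forms by $L_j$, and let $|L_j|$ have the absolute values of the coefficients of $L_j$. Every $f^*\ge0$ that satisfies the constraints has
$$L_j(f^*)\ge\tfrac13|L_j|(f^*).\tag{4}$$

Put $\omega(S)=\max\{1/S,1/S^2\}$ and $\psi(S)=\int_S^1\omega$. For a large constant $C$, set
$$\rho=\frac\kappa4,\quad\vartheta=\frac{\rho}{80},\quad\Gamma=\vartheta^2,\quad Y=\frac{CZ^5}{\nu},\quad\Lambda=Y^3,\quad t_{\max}=\Big\lceil\frac{10M\ln 2\Lambda}{\rho\Gamma}\Big\rceil.$$

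*The procedure.* Keep a number $S_j$ for each form, initially $1$, and write $\omega_j=\omega(S_j)$. Each pair goes through a sequence of epochs. To open an epoch, insert new copies of its two arcs into the data structure. Their gradients and lengths are the coefficients of
$$c/Y-\sum_j\omega_jL_j\qquad\text{and}\qquad\sum_j\omega_j|L_j|,$$
where $j$ runs over the three forms of the pair.

Let $v$ be the flow on these two copies and $\hat v$ their last reported flows, initially zero. Both are always measured with the lengths just defined, so $\sum_j\omega_j|L_j(v)|\le\|v\|$. When $\|\hat v\|\ge\vartheta$, close the epoch and freeze $\hat v$. Then update
$$S_j\leftarrow S_j+L_j(\hat v)-R_j,\qquad 6\Gamma\le\omega_jR_j\le7\Gamma,\tag{5}$$
and open the next epoch. The freedom in $R_j$ is used for rounding. The next time a copy from a closed epoch is reported, multiply its length by $t_{\max}$, once only. Gradients never change.

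Make steps until a certificate is returned, some $S_j$ reaches $\Lambda$, or $t_{\max}$ steps have been made. Let $f$ be the circulation obtained by summing over all copies.

*Certificates.* Suppose that a circulation $f^*$ as described in (a) exists. Placed on the open copies, it has $g^\top f^*\le-\frac13\|f^*\|$ by (4). Since $\rho/\kappa=\frac14$, a certificate therefore proves (a).

*Feasibility.* Measured with its original length, a copy moves by at most $2\Gamma$ up to and including its next report. After its length is multiplied, it moves by at most $\Gamma$ in total. Hence $\|v-\hat v\|\le6\Gamma$ always holds. Moreover, $\|v\|\le2\vartheta$ in an open epoch, and $\|\hat v\|\le\vartheta+4\Gamma$ at closing.

The reserve $R_j$ thus covers $L_j(v-\hat v)$ for each closed epoch. As $\omega_j\ge1/S_j$, we obtain
$$1+L_j(f)\ge(1-2\vartheta)S_j\ge S_j/2.\tag{6}$$

*Progress.* Let $\Psi=\sum_j\psi(S_j)$, and let $d_j$ be the changes made by (5). Then $\sum_j\omega_j|d_j|\le\vartheta+25\Gamma\le2\vartheta$. In particular $|d_j|\le2\vartheta S_j$, so $0<S_j<2\Lambda$ throughout, and $\omega$ varies by a factor within $1\pm5\vartheta$ along each change. Closing an epoch therefore increases $\Psi$ by at most
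$$-\sum_j\omega_jd_j+10\vartheta^2\le-\sum_j\omega_jL_j(v)+37\vartheta^2 .$$

After $t$ steps, at most $t\Gamma/\vartheta$ epochs are closed. Since gradients never change, summing over the steps gives
$$c^\top f/Y-\sum_{\text{epochs}}\sum_j\omega_jL_j(v)\le-\rho\Gamma t .$$
Each open epoch contributes at most $1$ in absolute value, and $37\vartheta\le\rho/2$. Hence
$$c^\top f/Y+\Psi\le M-\rho\Gamma t/2,\qquad\Psi\ge-3M\ln2\Lambda.\tag{7}$$

All lengths are at least $1/(2\Lambda)$, so $\|f\|_1\le2\Lambda\Gamma t_{\max}$. Since $\psi(S)=1/S-1$ for $S\le1$, (7) bounds every $1/S_j$ by $(Z/\nu)^{O(1)}$. All numbers thus stay short, and the procedure takes time $M^{1+o(1)}$.

*Output.* If $t=t_{\max}$, then (7) gives $c^\top f\le-Y$, and so $\|f\|_\infty\ge Y/(2Z^2)$. If some $S_j\ge\Lambda$, then $\|f\|_\infty\ge\Lambda/(8Z)$ by (6), while $c^\top f\le4MY\ln2\Lambda$ by (7). In both cases,
$$\|f\|_\infty\ge Y/(2Z^2),\qquad c^\top f\le O(Z^2/Y)\,\|f\|_\infty .$$

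By (6), every $f_e>-1$. Decompose $f$ into cycles that agree with it in sign, and delete those that use an arc backwards. Their total value is at most $2M$. So a nonnegative circulation lies within $2M$ of $f$ on every arc, and Proposition 2 finds an integral one within $2M+1$.

This changes the cost and the forms by $O(Z^3)$. Divide by the power of two that brings the largest entry into $[1,2)$. All errors become $O(Z^5/Y)\le\nu$, which gives (b). ∎

**Lemma 5.** *Consider a product network of size at most $m$ with short integer weights and short costs, and a short target $A>0$. In time $m^{1+o(1)}$ one can either certify that no circulation has cost at most $-A$, or find the marginals of a circulation of cost at most $-A/\log^{O(1)}m$. These marginals are multiples of a short power of two that depends only on $m$ and on the bounds on the data.*

*Proof:* Each block has at most $J=\log^{O(1)}m$ channels. For each channel, create a hub arc with flow $T$ and the cost of the block. Join $P$ to its tail by arcs with flows $y_p$, and join its head to $Q$ by arcs with flows $z_q$. Add one separate loop with flow $\tau$ and cost $A$. Impose (3), with its last inequality replaced by $T\le ab\,\tau$.

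By Lemma 3, a circulation of cost at most $-A$ gives a solution with $\tau=1$ and total cost at most zero. Apply Lemma 4 with $Z\ge1/A$ and $\nu=1/(16Z^2)$. Outcome (a) is the required certificate.

In outcome (b), every $y_p$ and $z_q$ is at most its hub flow, which is at most $2Z\tau+\nu$. Hence $\tau\ge1/(4Z)$. Scale by a power of two so that $\frac12<\tau\le1$. The errors are now at most $1/(4Z)$, and the hubs together cost at most $-A/4$.

Route each channel with $T>0$ by the matrix $y_pz_q/T$. If $T<1$, its entries are below $1\le u_pw_q$. If $T\ge1$, then $y_p\le3u_pT/a$, $z_q\le3w_qT/b$ and $T\le3ab$, so its entries are at most $27u_pw_q$. Add the channels of each block and divide by the least power of two that is at least $27J$. ∎

### C. From Approximation to High Accuracy

To iterate Lemma 5, the residual network must stay small. We achieve this by rebuilding each block's flow from its marginals.

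A block flow is *compact* if it is given by an ordering of $Q$ and $O(|P|+|Q|)$ records that partition the arcs. A record consists of a row $p$, a run of consecutive columns and a rate $\xi$. It means that the flow on $p\to q$ is $\xi w_q$ throughout the run.

**Lemma 6.** *Let a block have short integer weights and feasible marginals that are multiples of a short power of two. A compact flow with these marginals and short rates can be found in $O(n\log^2n)$ arithmetic operations, where $n=|P|+|Q|$.*

*Proof:* Give column $q$ the level $\lambda_q=z_q/w_q$, and fix a row $p$. We claim that some feasible matrix has, in this row, the rates
$$\xi_{pq}=\min\{u_p,(\lambda_q-\lambda^*)^+\}\tag{8}$$
for some $\lambda^*\ge0$.

Choose the feasible matrix that minimizes $\sum_qw_q(\lambda_q')^2$, where $\lambda'_q=\lambda_q-\xi_{pq}$. Suppose that $\xi_{pq}<u_p$, $\xi_{pq'}>0$ and $\lambda_q'>\lambda'_{q'}$. Then another row $p'$ has $\xi_{p'q}>\xi_{p'q'}$. Move a little flow of $p$ from $q'$ to $q$, and the same amount of $p'$ the other way. This is feasible and lowers the sum, a contradiction. Hence (8) holds with $\lambda^*=\max\{\lambda_q':\xi_{pq}<u_p\}$, or with $\lambda^*=0$ if this set is empty.

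By monotonicity, the row sum $y_p$ determines the rates (8). We may therefore fix them, subtract them from the levels, and continue with the next row.

Sort the columns by decreasing level, and group equal levels into runs. Processing a row lowers a prefix of the runs by $u_p$, merges the next runs at level $\lambda^*$, and leaves the rest unchanged. The order is preserved. The row needs two records plus one for each merged run, which gives $O(n)$ records overall.

Store the total weight and remaining flow of each run in a balanced tree with subtree sums and lazy prefix updates. Binary search among the breakpoints of (8) finds $\lambda^*$ in $O(\log^2n)$ operations. The remaining flow of each run stays a multiple of the given power of two, since the merged run loses $y_p$ minus an integer. Every rate is $0$, $u_p$ or a difference of two levels, and is therefore short. ∎

**Theorem 1.** *Consider a product network with size and number of nodes at most $m$, short weights, and short integer block costs $c$. Let $\epsilon>0$ be short. In deterministic time $m^{1+o(1)}$ one can find a circulation $f$, compact in every block, and integer potentials $\pi$ with $\|\pi\|_\infty\le m\|c\|_\infty$, such that*
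$$\operatorname{cost}(f)-G(\pi)\le\epsilon .$$

*Proof:* The gap $\operatorname{cost}(f)-G(\pi)$ is the sum, over the residual arcs of negative reduced cost, of capacity times absolute reduced cost. Ignoring some capacity thus adds at most $(2m+1)\|c\|_\infty$ per unit to the gap. We may therefore round the weights down to a fine grid and rescale. So assume that the weights are integers, and let $Z$ bound the weights and costs. Compact flows refer to the rounded weights.

Start from zero marginals. In each iteration, apply Lemma 6 to every block. Split each record among $O(\log m)$ nodes of a balanced binary tree on the ordered columns. Each tree node gives a forward block with row weights $u_p-\xi$ and a backward block with weights $\xi$ and negated cost. These blocks form the residual network, which has size $O(m\log m)$.

Round the weights $u_p-\xi$ and $\xi$ down to multiples of a small power of two $\chi$. This removes capacity at most $2m^2Z\chi$. By cycle decomposition, it raises the optimal residual cost by at most $E=2m^3Z^2\chi$.

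Rescale to integer weights and apply Lemma 5 for every target that is a power of two between $E/2$ and $m^2Z^3$, in the original units. Add the best result to the marginals. While the cost exceeds the optimum by more than $2E$, this removes a $1/\log^{O(1)}m$ fraction of the excess. After polylogarithmically many iterations, the excess is at most $2E$. The inputs of Lemma 5 obey the same bounds in every iteration, so the marginals stay on one grid.

Form the residual network once more, and now round down to multiples of $3E$. No negative cycle remains, since it would lower the cost by at least $3E$. Capacities do not matter for shortest paths, so we can replace each block by a hub and apply Proposition 2 from a new source joined to all nodes at cost zero. This gives potentials of the stated size under which every remaining arc has nonnegative reduced cost. The gap is at most $6m^2Z^2(2m+1)E$, which is below $\epsilon$ for a suitable short $\chi$. ∎

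## IV. A LOW COMPLEXITY SOLUTION ALGORITHM FOR CONVEX COSTS

### A. Optimality Conditions

For convex costs with bounded marginal costs, the minimum circulation cost is $\mathrm{OPT}=\max_\pi G(\pi)$ [26]. An optimal flow uses all capacity of negative reduced cost and none of positive reduced cost.

Lemma 6 cannot be used directly here, because flows with equal marginals may have different costs. We therefore keep only the potentials from one round to the next. Each round preserves the capacities exactly, but keeps the reduced costs only up to a factor of two.

### B. Algorithm Description

Let $\bar U$ be a short upper bound on the total capacity. Choose a short power of two $\eta$ such that $\epsilon'=\eta\bar U\le\epsilon/13$. For $|r|<\eta$, put $\tilde r=0$. Otherwise let $\tilde r$ be $r$ rounded towards zero to a signed power of two. Start with $\pi=0$ and repeat the following steps.

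*Step 1:* For each possible value of $\tilde r$, compute the slice of the reduced costs that round to this value. Give its blocks the cost $\tilde r$.

*Step 2:* Apply Theorem 1 to the union of these slices, measuring costs in units of $\eta$. Obtain a circulation $f$ and potentials $\Delta$ with gap at most $\epsilon'$.

*Step 3:* Replace $\pi$ by $\pi+\Delta$.

Return the circulation and the potentials of the last round.

### C. Optimality and Complexity

**Theorem 2.** *Consider a circulation problem on at most $m$ nodes, with at most one arc per ordered pair, flows in $[0,\bar f_e]$, and convex costs with $C_e(0)=0$. Let the capacities and marginal costs be bounded in absolute value by a short number $Z$. Suppose that every slice with short parameters can be written, in time $T$, as a product network of size at most $m$ with short weights.*

*Then, for short $\epsilon>0$, $O(\log(mZ/\epsilon))$ rounds give a feasible circulation $f$ and potentials $\pi$ with $\operatorname{cost}(f)\le\mathrm{OPT}+\epsilon$ and $G(\pi)\ge\mathrm{OPT}-\epsilon$. The total time is $(T+m)\,m^{o(1)}$.*

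*Proof:* Define
$$\phi(r,t)=\min\{0,r+t\}-\min\{0,r\}.$$
This function is positively homogeneous and $1$-Lipschitz in $r$. Its derivative in $r$ is $\mathbf 1[r+t<0]-\mathbf 1[r<0]$, so it does not decrease as $r$ moves away from zero. For $|r|\ge\eta$, the number $\tilde r$ lies between $r/2$ and $r$. Hence, for all $r$ and $t$,
$$\phi(r,t)\ge\phi(\tilde r,t),\qquad\phi(\tilde r,t/2)\ge\tfrac12\phi(r,t)-\eta.\tag{9}$$

Let $\tilde G$ be the dual function of the network built in Step 1. Integrate (9) over all arcs $(p,q)$ with $t=\Delta_p-\Delta_q$. For every $\Delta$, this gives
$$G(\pi+\Delta)-G(\pi)\ge\tilde G(\Delta)-\tilde G(0),\tag{10}$$
$$\tilde G(\Delta/2)-\tilde G(0)\ge\tfrac12\big[G(\pi+\Delta)-G(\pi)\big]-\epsilon'.\tag{11}$$

Put $H=\mathrm{OPT}-G(\pi)$. Applying (11) with $\pi+\Delta$ optimal shows that $\max\tilde G-\tilde G(0)\ge H/2-\epsilon'$. Step 2 attains this maximum within $\epsilon'$. By (10), the next value of $H$ is at most $H/2+2\epsilon'$. Thus $H\le5\epsilon'$ after $O(\log(mZ/\epsilon))$ rounds and in all later rounds.

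Consider one further round. By (10), the rounded cost of its circulation satisfies
$$\widetilde{\operatorname{cost}}(f)-\tilde G(0)\le H+\epsilon'\le6\epsilon'.$$
Let $\varphi_e(x)\in[0,1]$ be the fraction that $f$ uses of the slice of $e$ containing $x$. The total flow on $e$ is $f_e=\int\varphi_e$, which is feasible. As $C_e'$ is nondecreasing, $C_e(f_e)\le\int\varphi_eC_e'$. Potentials cancel in a circulation, so
$$\operatorname{cost}(f)-G(\pi)\le\sum_e\int\big(\varphi_er_e-\min\{0,r_e\}\big).$$
The integrand is $\varphi_e|r_e|$ or $(1-\varphi_e)|r_e|$, according to the sign of $r_e$. It is therefore at most $\eta$ plus twice the same expression in $\tilde r_e$. The sum is at most $13\epsilon'\le\epsilon$, and $G(\pi)\le\mathrm{OPT}$.

Finally, the potentials are multiples of $\eta$, and each round multiplies $Z+\|\pi\|_\infty$ by at most $m^{O(1)}$. They stay short, so every round uses polylogarithmically many slices. Theorem 1 gives the running time. ∎

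**Theorem 3.** *Fix $d\ge0$ and $\sigma>0$. Under the assumptions of Section II-A, and for short $\epsilon>0$, a deterministic algorithm computes in time $O(N^{\alpha_d+\sigma})$:*

- *the optimal value of (1) within $\epsilon$;*
- *a feasible schedule whose cost is within $\epsilon$ of the optimum, given as the eager schedule plus a signed sum of compact block flows;*
- *all total rates $s_k$ of this schedule.*

*Proof:* Apply Theorem 2 to the charging network with accuracy $\epsilon/2$, using Lemma 2 with $\sigma/2$. The total rates follow from the marginals of the blocks. To obtain the value, evaluate $G(\pi)$ by Lemma 2 and add the cost of the eager schedule, which is found by prefix sums. ∎

The rates of all PEVs in one interval, or the whole profile of one PEV, can be listed in one pass over the output. An explicit table of all rates could have $\Theta(N^2)$ entries.

## V. A LOWER BOUND AND AN APPLICATION

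### A. Tightness of the Exponent

Hopcroft's problem asks whether any of $n$ points lies on any of $n$ hyperplanes. We consider points with short integer coordinates in $\mathbb R^{d+1}$ and non-vertical hyperplanes with short rational coefficients. The best known exponent is $\alpha_d$ [23]. No matching lower bound is known for general algorithms, so the tightness shown here is conditional.

**Theorem 4.** *Fix $d\ge1$. If the optimal value of (1) can be computed within $1/10$ in time $T(N)$, then Hopcroft's problem in $\mathbb R^{d+1}$ can be solved in time $3T(n)+n\log^{O(1)}n$.*

*Proof:* The vertical distance from point $k$ to hyperplane $i$ is either zero or at least a fixed short positive number. Multiply by a large short integer and round the coefficients. This gives integer forms $v_{ik}=a_i+b_k+\langle\beta_i,\theta_k\rangle$ and an integer $E\ge1$, such that $|v_{ik}|\le E$ for incident pairs and $|v_{ik}|\ge3E$ otherwise.

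Take $n$ unit intervals and $n$ PEVs parked throughout, with $U_i=1$, $D_i=0$ and $\zeta_i=n$. Put $F_k(s)=b_ks$ and $W_i(x)=(a_i+t)x$. The optimal value is $V(t)=\sum_{i,k}\min\{0,v_{ik}+t\}$, and
$$2V(0)-V(2E)-V(-2E)=\sum_{i,k}(2E-|v_{ik}|)^+.$$
The right side is zero if there is no incidence and at least $1$ otherwise. Three calls determine it within $0.4$. ∎

### B. Optimal Transport

**Corollary 1.** *Fix $d$ and $\sigma>0$. Let $p_1,\dots,p_n$ and $q_1,\dots,q_n$ be points of $\mathbb Z^d$ with short coordinates and short positive integer masses $\mu_i$ and $\nu_k$ of equal totals. The optimal transport cost for the squared Euclidean distance can be computed exactly in deterministic time $O(n^{\alpha_d+\sigma})$.*

*Proof:* Take $n$ unit intervals and $n$ PEVs parked throughout, with $D_i=\zeta_i=U_i=\mu_i$. Put $\beta_i=-2p_i$, $\theta_k=q_k$, $W_i(x)=\|p_i\|^2x$ and
$$F_k(s)=\|q_k\|^2s+R\,(s-\nu_k)^+,$$
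where the integer $R$ exceeds every squared distance. If $s_k>\nu_k$, then some $s_{k'}<\nu_{k'}$, and moving energy from $k$ to $k'$ lowers the cost. The optimum of (1) is therefore the transport cost. It is an integer, so Theorem 3 with $\epsilon=1/3$ determines it. ∎

## VI. CONCLUSIONS

We have shown that coordinated charging with rate limits, piecewise quadratic costs and preferences over a fixed number $d$ of signals can be solved to high accuracy in time $O(N^{2-2/(d+2)+\sigma})$ when the data are short. For $d=0$, this nearly matches the time needed to read the input. For $d\ge1$, the exponent for computing the optimal cost cannot be lowered without progress on Hopcroft's problem.

The algorithm is not strongly polynomial, and it inherits large subpolynomial factors from [14]. It also does not cover discharging with battery limits enforced in every interval, which remains an open case.

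## REFERENCES

[1] W. Tang, S. Bi and Y. J. Zhang, "Online coordinated charging decision algorithm for electric vehicles without future information," arXiv:1310.3580, 2013.

[2] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time," in *Proc. FOCS*, 2022.

[3] J. van den Brand et al., "A deterministic almost-linear time algorithm for minimum-cost flow," in *Proc. FOCS*, 2023.

[4] W. A. Horn, "Some simple scheduling algorithms," *Naval Res. Logist. Quart.*, vol. 21, 1974.

[5] A. Shioura, N. V. Shakhlevich and V. A. Strusevich, "Machine speed scaling by adapting methods for convex optimization with submodular constraints," *INFORMS J. Comput.*, vol. 29, 2017.

[6] L. Winschermann, A. Antoniadis, M. E. T. Gerards, G. Hoogsteen and J. Hurink, "Relating electric vehicle charging to speed scaling with job-specific speed limits," *Oper. Res.*, vol. 74, 2026.

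[7] L. Gan, U. Topcu and S. H. Low, "Optimal decentralized protocol for electric vehicle charging," *IEEE Trans. Power Syst.*, vol. 28, 2013.

[8] L. Zhang, V. Kekatos and G. B. Giannakis, "Scalable electric vehicle charging protocols," arXiv:1510.00403, 2015.

[9] Z. Ma, S. Zou, L. Ran, X. Shi and I. A. Hiskens, "Efficient decentralized coordination of large-scale plug-in electric vehicle charging," *Automatica*, vol. 69, 2016.

[10] T. Feder and R. Motwani, "Clique partitions, graph compression and speeding-up algorithms," *J. Comput. Syst. Sci.*, vol. 51, 1995.

[11] S. Cabello, S.-W. Cheng, O. Cheong and C. Knauer, "Geometric matching and bottleneck problems," in *Proc. SoCG*, 2024.

[12] N. Veldt, A. R. Benson and J. Kleinberg, "Approximate decomposable submodular function minimization for cardinality-based components," in *Proc. NeurIPS*, 2021.

[13] K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski and A. Vladu, "Decomposable submodular function minimization via maximum flow," in *Proc. ICML*, 2021.

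[14] L. Chen, R. Kyng, Y. P. Liu, S. Meierhans and M. Probst Gutenberg, "Almost-linear time algorithms for incremental graphs: Cycle detection, SCCs, $s$-$t$ shortest path, and minimum-cost flow," in *Proc. STOC*, 2024; arXiv:2311.18295.

[15] J. van den Brand, Y. P. Liu and A. Sidford, "Dynamic maxflow via dynamic interior point methods," in *Proc. STOC*, 2023.

[16] Y. P. Liu, "Incremental shortest paths in almost linear time via a modified interior point method," arXiv:2506.19207, 2025.

[17] B. Chazelle, "Cutting hyperplanes for divide-and-conquer," *Discrete Comput. Geom.*, vol. 9, 1993.

[18] J. Matoušek, "Range searching with efficient hierarchical cuttings," *Discrete Comput. Geom.*, vol. 10, 1993.

[19] D. Gale, "A theorem on flows in networks," *Pacific J. Math.*, vol. 7, 1957.

[20] R. K. Ahuja, D. S. Hochbaum and J. B. Orlin, "Solving the convex cost integer dual network flow problem," *Management Sci.*, vol. 49, 2003.

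[21] R. Sharathkumar and P. K. Agarwal, "Algorithms for the transportation problem in geometric settings," in *Proc. SODA*, 2012.

[22] P. K. Agarwal, K. Fox, D. Panigrahi, K. R. Varadarajan and A. Xiao, "Faster algorithms for the geometric transportation problem," in *Proc. SoCG*, 2017.

[23] T. M. Chan and D. W. Zheng, "Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees," in *Proc. SODA*, 2022.

[24] J. Erickson, "New lower bounds for Hopcroft's problem," *Discrete Comput. Geom.*, vol. 16, 1996.

[25] B. Haeupler, Y. Jiang and T. Saranurak, "Deterministic negative-weight shortest paths in nearly linear time via path covers," preprint, 2025.

[26] R. T. Rockafellar, *Network Flows and Monotropic Optimization*. Wiley, 1984.
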